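\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\addn}{\operatorname{add}(\mathcal N)}
\newcommand{\cofn}{\operatorname{cof}(\mathcal N)}
\DeclareMathOperator{\non}{non}
\DeclareMathOperator{\cov}{cov}
\newcommand{\snorm}[1]{\Vert #1 \Vert}

\title{It Takes Exactly $\addn$ Continuous Functions on an Uncountable Compact Metric Space to Escape all Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On an uncountable compact metric space, the least number of continuous functions that lie in no common reproducing kernel Hilbert space (RKHS) is the additivity $\addn$ of Lebesgue measure, and exactly $\cofn$ RKHSs are needed to cover all continuous functions. In particular, it is independent of ZFC whether every set of $\aleph_1$ continuous functions on $[0,1]$ lies in an RKHS. We also determine how many functions and points a counterexample needs simultaneously. Finally, we identify both numbers for the bounded continuous functions on every uncountable Polish space, and for the H\"older spaces $C^\alpha([0,1]^d)$ with $0<\alpha<d/2$, where they depend on neither $\alpha$ nor $d$.
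\end{abstract}

\vspace*{2ex}

For a metric space $(X,\rho)$, let $C(X)$ be the space of continuous functions $X\to\R$ and $C_b(X)$ be the subspace of bounded ones. Countably many bounded functions always lie in a common reproducing kernel Hilbert space (RKHS). On the other hand, Steinwart \cite{St20} proved that for uncountable compact $X$ no RKHS contains all of $C(X)$, however irregular its kernel may be. Later work replaced $C(X)$ by more special classes. Sch\"olpple and Steinwart \cite{ScSt24} showed that spaces of H\"older, Sobolev and Besov type on $d$-dimensional domains need smoothness at least $d/2$ to fit into an RKHS with bounded kernel, and \cite{St24} treats the paths of Gaussian processes.

These results leave open how \emph{few} functions suffice in Steinwart's theorem, and by how \emph{many} RKHSs the single one can be replaced. For a set $E$ of functions on $X$ that lies in no RKHS we therefore define
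\begin{align*}
\non(E)&:=\min\bigl\{|F| : F\subset E \text{ and no RKHS on $X$ contains } F\bigr\}\,,\\
\cov(E)&:=\min\bigl\{|\mathcal H| : \mathcal H \text{ is a set of RKHSs on $X$ whose union contains } E\bigr\}\,.
\end{align*}
As in \cite{St20}, the kernels need not be bounded or measurable. Let $\addn$ be the least number of Lebesgue null sets whose union is not null, and $\cofn$ be the least size of a family of null sets such that every null set is contained in one of them. Our first theorem answers both questions.

\begin{theorem}\label{thm:main}
Let $X$ be an uncountable, $\sigma$-compact metric space. Then, for both $E=C(X)$ and $E=C_b(X)$, we have
\begin{align*}
\non(E)=\addn \qquad\text{and}\qquad \cov(E)=\cofn\,.
\end{align*}
If $X$ is compact, these values do not change when only continuous kernels are admitted.
\end{theorem}

One always has $\aleph_1\le\addn\le\cofn\le\mathfrak c:=|\R|$, and Martin's axiom implies $\addn=\mathfrak c$. Hence the statement that any $\aleph_1$ continuous functions on $[0,1]$ lie in a common RKHS is false under the continuum hypothesis, but true under Martin's axiom with $\mathfrak c>\aleph_1$. In the Sacks model we have $\cofn=\aleph_1<\mathfrak c$, so there fewer than $\mathfrak c$ RKHSs cover $C([0,1])$. For these set theoretic facts see e.g.~\cite{BaJu95} or \cite[Sec.~11]{Blass10}.

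To the best of our knowledge, $\non(E)$ and $\cov(E)$ have not been studied in the literature. Closest in spirit is the classification of the weakly compact subsets of separable Banach spaces by Avil\'es, Plebanek and Rodr\'iguez \cite{AvPlRo}, which leads to the bounding and dominating numbers instead of $\addn$ and $\cofn$. The proof in \cite{St20} uses only that Hilbert spaces are reflexive, whereas we will need their uniform convexity.

We use two known tools throughout. First, if $\Phi$ maps $X$ into a Hilbert space $G$, then
\begin{align}\label{eq:feature}
\bigl\{\langle w,\Phi(\cdot)\rangle_G : w\in G\bigr\}
\end{align}
is an RKHS on $X$ with kernel $k(x,x')=\langle\Phi(x),\Phi(x')\rangle_G$, see e.g.~\cite[Thm.~4.21]{StCh08}. Every RKHS is of this form, so its restriction to a subset is again an RKHS. The evaluation $\delta_x$ has norm $\sqrt{k(x,x)}$.

Second, let $\N=\{1,2,\dots\}$ and let $h:\N\to\N$ tend to infinity. An \emph{$h$-slalom} is a sequence of sets $S_n\subset\N$ with $|S_n|\le h(n)$. It \emph{captures} $a\in\N^\N$ if $a(n)\in S_n$ for all but finitely many $n$. By a theorem of Bartoszy\'nski \cite{Ba84}, see also \cite[Thm.~3.16 and Sec.~4]{CaMe23}, the following holds for every such $h$:
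\begin{itemize}
\item[(B1)] $\addn$ is the least size of a set $A\subset\N^\N$ whose members are not all captured by a single $h$-slalom.
\item[(B2)] $\cofn$ is the least number of $h$-slaloms such that every $a\in\N^\N$ is captured by one of them.
\end{itemize}

We also need two elementary lemmas. The first is the Hilbert space case of James' tree argument for super-reflexive spaces \cite{James72}.

\begin{lemma}\label{lem:ladder}
Let $H$ be a Hilbert space and $\varepsilon,R>0$. Suppose that $f_1,\dots,f_N\in H$ and $\varphi_1,\dots,\varphi_{N-1}\in H'$ have norm at most $R$ and satisfy
\begin{align*}
\varphi_j(f_i)-\varphi_j(f_{i'})\ge\varepsilon \qquad\text{whenever } i\le j<i'\,.
\end{align*}
Then $\log_2N\le 1+4R^4/\varepsilon^2$.
\end{lemma}

\begin{proof}
Let $p:=\lfloor\log_2N\rfloor$. For $0\le l\le p$ we split $\{1,\dots,2^p\}$ into $2^l$ intervals $I$ of equal length. We write $g_I$ for the mean of the $f_i$ with $i\in I$, and $q_l$ for the mean of the $2^l$ numbers $\snorm{g_I}^2$. If $I'$ and $I''$ are the left and right half of $I$ and $j:=\max I'$, then $\varphi_j(g_{I'}-g_{I''})\ge\varepsilon$. Thus
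\begin{align*}
\frac{\snorm{g_{I'}}^2+\snorm{g_{I''}}^2}{2}=\snorm{g_I}^2+\frac{\snorm{g_{I'}-g_{I''}}^2}{4}\ge\snorm{g_I}^2+\frac{\varepsilon^2}{4R^2}\,.
\end{align*}
This gives $q_{l+1}\ge q_l+\varepsilon^2/(4R^2)$, and $q_p\le R^2$ yields $p\le 4R^4/\varepsilon^2$.
\end{proof}

The second lemma is a chaining argument. Let the metric space $X$ be the union of non-empty compact sets $K_1\subset K_2\subset\dots$, where we take $K_n:=X$ if $X$ is compact, and put $\snorm f_n:=\sup_{K_n}|f|$. We call $F\subset C(X)$ \emph{slim} if there is an $m\in\N$ such that, for all $n\ge m$, the set $F$ is a union of at most $n^m$ sets of $\snorm\cdot_n$-diameter at most $4^{-n}$.

\begin{lemma}\label{lem:slim}
Every countable union of slim sets lies in an RKHS on $X$. If $X$ is compact, the kernel can be chosen continuous.
\end{lemma}

\begin{proof}
Let $F$ be slim. For $n\ge m$ there is a map $\pi_n:F\to F$ with at most $n^m$ values and $\snorm{f-\pi_nf}_n\le4^{-n}$. The set $D_n:=\{2^n(\pi_{n+1}f-\pi_nf):f\in F\}$ has at most $(n+1)^{2m}$ elements, each bounded by $2^{1-n}$ on $K_n$. Let $\Psi$ be the family that lists the elements of $\pi_mF,D_m,D_{m+1},\dots$ one after another. Then the sum of the squares of its members converges uniformly on every $K_l$. Moreover, the pointwise identity
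\begin{align*}
f=\pi_mf+\sum_{n\ge m}2^{-n}\cdot2^n(\pi_{n+1}f-\pi_nf)
\end{align*}
expands each $f\in F$ in $\Psi$ with square summable coefficients.

Given slim sets $F_1,F_2,\dots$, we multiply the family belonging to $F_i$ by a positive constant such that its sum of squares is at most $2^{-i}$ on $K_i$. All these families together are the coordinates of a map $\Phi:X\to\ell_2$ that is continuous on every $K_l$. The RKHS \eqref{eq:feature} contains every $F_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since the spaces $C(K_n)$ are separable, there is a sequence $(\psi_j)$ in $C(X)$ that is dense for each seminorm $\snorm\cdot_n$. For $f\in C(X)$ we choose $a_f\in\N^\N$ with
\begin{align}\label{eq:code}
\snorm{f-\psi_{a_f(n)}}_n\le4^{-n}/2\,,\qquad n\in\N\,.
\end{align}
If $S$ is a slalom with $|S_n|\le n$, then $\{f:a_f(n)\in S_n\text{ for all }n\ge m\}$ is slim for every $m$. By Lemma \ref{lem:slim}, one RKHS contains all $f$ for which $S$ captures $a_f$. Now (B1) shows that fewer than $\addn$ functions in $C(X)$ always lie in a common RKHS, and (B2) shows that $\cofn$ RKHSs cover $C(X)$. For compact $X$ the kernels are continuous. Note that so far we have not used that $X$ is uncountable.

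For the converse inequalities, let $\N\cup\{\infty\}$ be the one-point compactification of $\N$. The space $P:=(\N\cup\{\infty\})^\N$ is homeomorphic to the Cantor set, and since some $K_n$ is uncountable, $X$ contains a copy of it, see \cite[Thm.~7.4 and Cor.~6.5]{Kechris95}. We may thus assume $\N^\N\subset P\subset X$. For $a\in\N^\N$ the sets
\begin{align*}
U_{a,n}:=\bigl\{x\in P: x(i)=a(i)\text{ for all }i<n,\text{ and }x(n)>a(n)\bigr\}
\end{align*}
are open and closed in $P$. Hence $\sum_n2^{-n}\mathbf 1_{U_{a,n}}$ is continuous on $P$, and by Tietze's theorem it has an extension $f_a\in C_b(X)$. Each $a$ now serves both as a point and as the index of a function.

Let $h(n):=2^{1+n^44^{n+1}}$. We claim that for every $Y\subset X$ and every RKHS $H$ on $Y$, a single $h$-slalom captures all members of
\begin{align*}
A_H:=\bigl\{a\in Y\cap\N^\N : (f_a)_{|Y}\in H\bigr\}\,.
\end{align*}
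To see this, let $k$ be the kernel of $H$ and put
\begin{align*}
A_n:=\bigl\{a\in A_H:\snorm{(f_a)_{|Y}}_H\le n,\ k(a,a)\le n^2\bigr\}\,,\qquad S_n:=\{a(n):a\in A_n\}\,.
\end{align*}
The sets $A_n$ increase to $A_H$, so it suffices to show $|S_n|\le h(n)$. We pick $a_1,\dots,a_N\in A_n$ with distinct $n$-th coordinates and number them in increasing lexicographic order. If $i\le j$, then $a_i$ and $a_{j+1}$ first differ at one of the first $n$ coordinates, and there $a_{j+1}$ is larger. Hence $f_{a_i}(a_{j+1})\ge2^{-n}$. If $i'>j$, then $a_{j+1}$ is not lexicographically larger than $a_{i'}$, and hence $f_{a_{i'}}(a_{j+1})=0$. Lemma \ref{lem:ladder} with $\varphi_j:=\delta_{a_{j+1}}$, $R:=n$ and $\varepsilon:=2^{-n}$ gives $N\le h(n)$, which proves the claim.

For $Y=X$, the claim and (B2) show that at least $\cofn$ RKHSs are needed to cover the functions $f_a$. Finally, let $A$ be a set of size $\addn$ as in (B1). For $Y=A$ the claim shows that
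\begin{align}\label{eq:square}
\text{no RKHS on $A$ contains }\bigl\{(f_a)_{|A}:a\in A\bigr\}\,.
\end{align}
In particular, no RKHS on $X$ contains $\{f_a:a\in A\}$.
\end{proof}

By \eqref{eq:square}, a counterexample needs only $\addn$ functions on $\addn$ points. Since the hypothesis in \cite{St20} is mere uncountability, one may hope that $\aleph_1$ points suffice. They do, but the number of functions then has to be at least the bounding number $\mathfrak b$. This is the least size of a set $B\subset\N^\N$ that is \emph{unbounded}, in the sense that no single sequence eventually dominates each member of $B$. One has $\addn\le\mathfrak b$. The next theorem determines all possible sizes of counterexamples.

\begin{theorem}\label{thm:two}
Let $X$ be an uncountable compact metric space and $\kappa,\lambda$ be uncountable cardinals. Then the following statements are equivalent:
\begin{itemize}
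\item[i)] For all $F\subset C(X)$ and $Y\subset X$ with $|F|\le\kappa$ and $|Y|\le\lambda$, some RKHS on $Y$ contains $F_{|Y}:=\{f_{|Y}:f\in F\}$.
\item[ii)] We have $\kappa<\mathfrak b$ and $\min\{\kappa,\lambda\}<\addn$.
\end{itemize}
Moreover, for every uncountable $Y\subset X$ there is a set $F$ of at most $\mathfrak b$ continuous functions $X\to[0,1]$ such that no RKHS on $Y$ contains $F_{|Y}$.
\end{theorem}

\begin{proof}
We begin with the last assertion, where we may assume $|Y|=\aleph_1$. Let $B\subset\N^\N$ be unbounded with $|B|=\mathfrak b$, and let $F$ consist of the functions
\begin{align*}
f_{g,y}(x):=\sum_{n\ge1}2^{-n}\min\bigl\{1,\,g(n)\rho(x,y)\bigr\}\,,\qquad g\in B,\ y\in Y\,.
\end{align*}
Suppose that an RKHS $H$ on $Y$ with kernel $k$ contains $F_{|Y}$. As in \cite{St20}, we choose $m\in\N$ such that $Y_m:=\{x\in Y:k(x,x)\le m^2\}$ is uncountable. Being separable, $Y_m$ has a non-isolated point $y$. The sets $B_n:=\{g\in B:\snorm{(f_{g,y})_{|Y}}_H\le n\}$ increase to $B$. Since $B$ is unbounded, there is thus an $n\ge m$ for which $\{g(n):g\in B_n\}$ is infinite.

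We now choose $g_i\in B_n$ and $x_i\in Y_m\setminus\{y\}$ recursively. First we take $g_i$ with $g_i(n)\rho(x_j,y)\ge1$ for all $j<i$. Then we take $x_i$ so close to $y$ that $f_{g_l,y}(x_i)\le2^{-n-1}$ for all $l\le i$. For $i\le j<i'$ this gives
\begin{align*}
f_{g_{i'},y}(x_j)-f_{g_i,y}(x_j)\ge2^{-n}-2^{-n-1}=2^{-n-1}\,.
\end{align*}
As the recursion never stops, Lemma \ref{lem:ladder} with $\varphi_j:=-\delta_{x_j}$ and $R:=n$ yields a contradiction.

\emph{i) $\Rightarrow$ ii).} What we have just shown excludes $\kappa\ge\mathfrak b$, and \eqref{eq:square} excludes $\min\{\kappa,\lambda\}\ge\addn$.

\emph{ii) $\Rightarrow$ i).} If $\kappa<\addn$, we apply Theorem \ref{thm:main}. Otherwise we have $\kappa<\mathfrak b$ and $\lambda<\addn$, and we exchange the roles of functions and points. Some $g\in\N^\N$ eventually dominates each of the sequences $a_f$, $f\in F$, from \eqref{eq:code}. Consequently, $F$ is contained in the union $Z$ of the sets
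\begin{align*}
Z_m:=\Bigl\{f\in C(X):\min_{j\le g(n)}\snorm{f-\psi_j}_\infty\le4^{-n}\text{ for all }n\ge m\Bigr\}\,.
\end{align*}
These are closed and totally bounded, so $Z$ is a $\sigma$-compact metric space. The maps $e_y(f):=f(y)$, $y\in Y$, are fewer than $\addn$ continuous functions on $Z$. By the first part of the proof of Theorem \ref{thm:main}, they lie in an RKHS $G$ on $Z$. Its kernel $k_G$ satisfies
\begin{align*}
f(y)=e_y(f)=\langle k_G(\cdot,f),e_y\rangle_G\,,\qquad f\in F,\ y\in Y\,.
\end{align*}
Hence the RKHS \eqref{eq:feature} on $Y$ with $\Phi(y):=e_y$ contains $F_{|Y}$.
\end{proof}

It is consistent that $\aleph_1<\addn<\mathfrak b$, see \cite{GoMeSh16}. In that case there are exactly two minimal sizes of counterexamples, namely $\addn$ functions on $\addn$ points and $\mathfrak b$ functions on $\aleph_1$ points.

Exchanging functions and points also settles the uncountable Polish spaces that Theorem \ref{thm:main} omits, such as $\ell_2$ or the irrational numbers.

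\begin{theorem}\label{thm:polish}
Let $X$ be a Polish space that is not $\sigma$-compact. Then there are $\mathfrak c$ functions in $C_b(X)$ of which every RKHS on $X$ contains only countably many. Moreover, $\non(C_b(X))=\aleph_1$ and $\cov(C_b(X))=\mathfrak c$.
\end{theorem}

\begin{proof}
By Hurewicz's theorem, $X$ has a closed subset $X_0$ homeomorphic to $\N^\N$, and hence there is a continuous map $\tau$ from $X_0$ onto the closed unit ball $Z$ of $C([0,1])$, see \cite[Thms.~7.10 and 7.9]{Kechris95}. For $y\in[0,1]$ let $e_y\in C_b(X)$ extend the function $x\mapsto\tau(x)(y)$. These functions are pairwise distinct. Given an RKHS $H$ on $X$ with kernel $k$, we put $Y:=\{y:e_y\in H\}$. Then $\tau(x)(y)=\langle k(\cdot,x),e_y\rangle_H$ for all $x\in X_0$ and $y\in Y$. By \eqref{eq:feature}, some RKHS on $Y$ contains $Z_{|Y}$, so $Y$ is countable by Theorem \ref{thm:two}.

This shows $\non(C_b(X))\le\aleph_1$ and $\cov(C_b(X))\ge\mathfrak c$. Equality holds because $|C_b(X)|=\mathfrak c$, and because countably many bounded functions are, after scaling, the coordinates of a map $\Phi:X\to\ell_2$.
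\end{proof}

Let us next consider smoothness classes as in \cite{ScSt24}. For $\alpha>0$ let $C^\alpha([0,1]^d)$ be the usual H\"older space, which for integer $\alpha$ consists of the $\alpha$-times continuously differentiable functions. For $\alpha>d/2$ it lies in a Sobolev RKHS. Below this threshold a different pair of cardinals appears.

We write $a|n$ for the first $n$ digits of $a\in\{0,1\}^\N$. We call $T\subset\{0,1\}^\N$ \emph{thin} if there is an $m\in\N$ with
\begin{align*}
\bigl|\{a|n:a\in T\}\bigr|\le(n+1)^m\,,\qquad n\in\N\,.
\end{align*}
Let $\non(\mathcal T)$ be the least size of a subset of $\{0,1\}^\N$ that is not a countable union of thin sets, and $\cov(\mathcal T)$ be the least number of thin sets that cover $\{0,1\}^\N$. Singletons are thin and thin sets are null for the coin tossing measure, so both numbers are well defined and uncountable.

\begin{theorem}\label{thm:holder}
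Let $d\in\N$. Assume that $0<\alpha<d/2$, or that $\alpha=d/2$ and $d$ is odd. Then
\begin{align*}
\non\bigl(C^\alpha([0,1]^d)\bigr)=\non(\mathcal T)\qquad\text{and}\qquad\cov\bigl(C^\alpha([0,1]^d)\bigr)=\cov(\mathcal T)\,.
\end{align*}
\end{theorem}

\begin{proof}
We write $X:=[0,1]^d$ and first construct the RKHSs. Given $g\in\N^\N$, we say that $F\subset C(X)$ has \emph{entropy at most $g$} if, for every $n$, it can be partitioned into at most $2^{g(n)}$ sets of diameter at most $4^{-n}$. We label the sets of the $n$-th partition by binary words of length $g(n)$. Concatenating the labels of the sets that contain $f$ defines a map $c:F\to\{0,1\}^\N$. If $T$ is thin with exponent $m$, then $c^{-1}(T)$ can be partitioned into at most
\begin{align}\label{eq:reduce}
\bigl(1+g(1)+\dots+g(n)\bigr)^m
\end{align}
sets of diameter at most $4^{-n}$.

We apply this observation twice. By \cite{KoTi61}, a ball of $C^\alpha(X)$ is covered by $\exp(O(\varepsilon^{-d/\alpha}))$ sets of diameter $\varepsilon$ in $C(X)$, so it has entropy at most $n\mapsto2^{rn}$ for some $r\in\N$. By \eqref{eq:reduce}, the preimage of each thin set then has entropy at most $n\mapsto r'n$ for some $r'\in\N$. If we code such a preimage anew, using this smaller bound, then \eqref{eq:reduce} is polynomial in $n$, and the new preimages of thin sets are slim. Consequently, every subset of the ball of size less than $\non(\mathcal T)$ is a countable union of slim sets, and the whole ball is a union of at most $\cov(\mathcal T)\cdot\cov(\mathcal T)=\cov(\mathcal T)$ slim sets. As $C^\alpha(X)$ is a countable union of balls, Lemma \ref{lem:slim} shows that fewer than $\non(\mathcal T)$ of its members always lie in an RKHS, and that $\cov(\mathcal T)$ RKHSs cover it.

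For the converse inequalities it suffices to find $f_a\in C^\alpha(X)$, $a\in\{0,1\}^\N$, such that
\begin{align}\label{eq:thin}
T:=\bigl\{a:f_a\in H,\ \snorm{f_a}_H\le R\bigr\}
\end{align}
is thin for every RKHS $H$ on $X$ and every $R\in\N$. Indeed, $\{a:f_a\in H\}$ is then always a countable union of thin sets. We will store initial segments of $a$ in the signs of wavelet coefficients, using a random code.

For $l\in\N$ we put $I_l:=\{0,\dots,2^l-1\}^d$, $M=M_l:=2^{ld}$ and $L=L_l:=\lfloor M^{1/2}\rfloor$. We claim that for all sufficiently large $l$, say $l\ge l_0$, there are vectors $w_l(s)\in\{-1,1\}^{I_l}$, indexed by the words $s\in\{0,1\}^L$, with the following property:
\begin{itemize}
\item[$(*)$] If $J\subset I_l$ satisfies $|J|\ge M^{3/4}$ and $V\subset\R^J$ is spanned by at most $|J|/100$ of the vectors $w_l(s)_{|J}$, then there are fewer than $2M$ words $s$ for which $w_l(s)_{|J}$ has Euclidean distance less than $|J|^{1/2}/2$ from $V$.
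\end{itemize}
To check this, we first fix a subspace $V\subset\R^J$ with $\dim V\le|J|/100$ and a $1/2$-net of its unit sphere with at most $5^{\dim V}$ elements. If $w\in\{-1,1\}^J$ has distance less than $|J|^{1/2}/2$ from $V$, then its projection onto $V$ has norm greater than $(3|J|)^{1/2}/2$. Hence $\langle w,v\rangle>(3|J|)^{1/2}/4$ for some $v$ in the net. For a uniformly distributed $w$, Hoeffding's inequality bounds the probability of this event by
\begin{align*}
5^{|J|/100}e^{-3|J|/32}\le e^{-|J|/16}\,.
\end{align*}
Now we choose all $w_l(s)$ independently and uniformly. If $(*)$ fails, this is witnessed by a set $J$, a set $\Sigma$ of at most $|J|/100$ words whose vectors span $V$, and $M$ words outside $\Sigma$ whose vectors are close to $V$. There are at most $2^M(2^L+1)^M2^{LM}\le2^{(2L+2)M}$ such choices. For each choice we condition on the vectors indexed by $\Sigma$ and use independence. It follows that $(*)$ fails with probability at most
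\begin{align*}
2^{(2L+2)M}\exp\bigl(-M^{7/4}/16\bigr)\,.
\end{align*}
Since $L\le M^{1/2}$, this is less than $1$ for large $l$, and the claim is proved.

By \cite{Daub88} there is a compactly supported, $d$-times continuously differentiable $\psi:\R^d\to\R$ such that the functions $\psi_{l,j}:=2^{ld/2}\psi(2^l\cdot-j)$, $l\in\N$, $j\in\mathbb Z^d$, are orthonormal in $L_2(\R^d)$. For example, we can take a tensor power of a sufficiently smooth Daubechies wavelet. We define $f_a$ on $X$ by
\begin{align*}
f_a:=\sum_{l\ge l_0}g_{a,l}\,,\qquad g_{a,l}:=\frac1{M_l}\sum_{j\in I_l}w_l(a|L_l)_j\,\psi_{l,j}\,.
\end{align*}
On each level the supports have bounded overlap, so $\snorm{\partial^\nu g_{a,l}}_\infty\le C2^{l(|\nu|-d/2)}$ for $|\nu|\le d$. For $\alpha<d/2$ the series therefore converges absolutely in $C^\alpha(X)$. For odd $d$ it converges absolutely in $C^{(d-1)/2}(X)$, and for $|\nu|=(d-1)/2$ we obtain
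\begin{align*}
|\partial^\nu f_a(x)-\partial^\nu f_a(x')|\le C'\sum_{l}\min\bigl\{2^{-l/2},\,2^{l/2}|x-x'|\bigr\}\le C''|x-x'|^{1/2}\,.
\end{align*}
Thus $f_a\in C^\alpha(X)$ in all cases considered.

It remains to show that the set $T$ in \eqref{eq:thin} is thin. Let $k$ be the kernel of $H$. Similarly to \cite{St24}, we localize by Baire's theorem: there are an $m\in\N$ and a non-empty open cube $U\subset X$ contained in the closure of $\{x:k(x,x)\le m^2\}$. On the inner product space $H_0:=H\cap C(X)$, continuity then gives $|f(x)|\le m\snorm f_H$ for all $x\in U$. Let $J_l$ be the set of those $j\in I_l$ for which $\psi_{l,j}$ is supported in $U$. There is a $\delta>0$ with $|J_l|\ge\delta M_l$ for all large $l$. For $j\in J_l$ we consider the functional
\begin{align*}
\varphi_{l,j}(f):=\int_Uf\psi_{l,j}\,dx\,,
\end{align*}
which belongs to the Hilbert space $H_0'$. If $e_1,\dots,e_q\in H_0$ are orthonormal, then $\sum_ie_i(x)^2\le m^2$ on $U$, and Bessel's inequality in $L_2(U)$ yields
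\begin{align*}
\sum_l\sum_{j\in J_l}\sum_{i=1}^q\varphi_{l,j}(e_i)^2\le\int_U\sum_{i=1}^qe_i(x)^2\,dx\le m^2\,.
\end{align*}
The innermost sum on the left is the squared norm of $\varphi_{l,j}$ on the span of $e_1,\dots,e_q$. Taking the supremum over the directed set of finite dimensional subspaces of $H_0$, we see that the numbers $\sigma_l^2:=\sum_{j\in J_l}\snorm{\varphi_{l,j}}^2$ are summable. In particular, $\sigma_l\to0$.

We now fix a large $l$ and write $J:=J_l$. For $a\in T$, the orthonormality of the wavelets gives
\begin{align*}
v_a:=w_l(a|L)_{|J}=M\bigl(\varphi_{l,j}(f_a)\bigr)_{j\in J}\,.
\end{align*}
We successively pick $a_1,\dots,a_p\in T$, for as long as possible, such that each $v_{a_i}$ has distance at least $|J|^{1/2}/2$ from the span of its predecessors. The Gram--Schmidt procedure gives orthonormal $u_1,\dots,u_p\in\R^J$ with $\langle v_{a_i},u_i\rangle\ge|J|^{1/2}/2$. Evaluating the functional $\sum_ju_i(j)\varphi_{l,j}$ at $f_{a_i}$ shows that its norm is at least $|J|^{1/2}/(2MR)$. Since the $u_i$ are orthonormal, we obtain
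\begin{align*}
\frac{p\,|J|}{4M^2R^2}\le\sum_{i=1}^p\Bigl\Vert\sum_{j\in J}u_i(j)\varphi_{l,j}\Bigr\Vert^2\le\sigma_l^2\,,
\end{align*}
and hence $p\le4R^2\delta^{-2}\sigma_l^2\,|J|$. For all large $l$ we thus have $p\le|J|/100$ and $|J|\ge M^{3/4}$. By the maximality of $p$, every $v_a$ with $a\in T$ has distance less than $|J|^{1/2}/2$ from the span of $v_{a_1},\dots,v_{a_p}$. Therefore $(*)$ shows that $T$ has fewer than $2M_l$ initial segments of length $L_l$. Finally, $L_{l-1}<n\le L_l$ implies $M_l=2^dM_{l-1}\le2^dn^2$. Consequently, $T$ has at most $2^{d+1}n^2$ initial segments of length $n$ for all large $n$, so it is thin.
\end{proof}

By monotonicity, the same two numbers belong to every class of functions that lies between two of the spaces in Theorem \ref{thm:holder}, for instance to the Sobolev spaces $W^s_p$ on the cube with $d/p<s<d/2$. The only H\"older spaces we leave open are $C^{d/2}([0,1]^d)$ for even $d$.

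The values in Theorems \ref{thm:main} and \ref{thm:holder} can differ. In the Laver model, see e.g.~\cite[Sec.~11]{Blass10}, we have $\cofn=\aleph_2$. By the Laver property, however, every $a\in\{0,1\}^\N$ satisfies $a|n\in S_n$ for all $n$, where $(S_n)$ is one of the $\aleph_1$ sequences of sets of words with $|S_n|\le n+1$ from the ground model. Hence $\cov(\mathcal T)=\aleph_1$. In this model, $\aleph_1$ RKHSs thus suffice to cover all H\"older continuous functions on $[0,1]^d$, but not all continuous ones.

We close with the counterpart of the second theorem of \cite{St20}, which concerns the space $\ell_\infty(X)$ of bounded functions on a set $X$.

\begin{theorem}
For every uncountable set $X$ we have $\non(\ell_\infty(X))=\aleph_1$.
\end{theorem}

\begin{proof}
We order $X$ linearly and put $f_a:=\mathbf 1_{\{x:x>a\}}$ for $a\in X$. Let $H$ be an RKHS on $X$ with kernel $k$. As in the proof of Theorem \ref{thm:main}, now with $\varepsilon=1$, Lemma \ref{lem:ladder} shows that each set $\{a:f_a\in H,\ \snorm{f_a}_H\le n,\ k(a,a)\le n^2\}$ is finite. Hence $H$ contains only countably many of the pairwise distinct functions $f_a$. Conversely, we have already seen that countably many bounded functions lie in an RKHS.
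\end{proof}

\end{document}
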